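\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\OA}{\mathsf{A}}
\newcommand{\OC}{\mathsf{C}}
\newcommand{\OF}{\mathsf{F}}
\newcommand{\OG}{\mathsf{G}}
\newcommand{\OJ}{\mathsf{J}}
\newcommand{\OP}{\mathsf{P}}
\newcommand{\OQ}{\mathsf{Q}}
\newcommand{\OR}{\mathsf{R}}
\newcommand{\OT}{\mathsf{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\zero}{\operatorname{Zero}}
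\newcommand{\hg}{h_{\mathrm{glob}}}
\newcommand{\hl}{h_{\mathrm{loc}}}

\title{Exact Step Size Regions for Splitting\\ Non-Euclidean Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the step sizes for which operator splitting finds a zero of the sum of two operators that are monotone with respect to an $\ell_1$ or $\ell_\infty$ norm. We treat a three-parameter family containing the forward step, forward-backward, Peaceman-Rachford, and Douglas-Rachford methods. We first find its exact region of global convergence, which strictly contains the parameters covered by earlier theorems. Outside this region, convergence fails even for smooth strongly monotone operators. We then find the exact, larger region for affine operators and for local convergence. For Peaceman-Rachford splitting the two thresholds are $1/\max\{d_1,d_2\}$ and $1/\sqrt{d_1d_2}$, where $d_1,d_2$ bound the diagonals of the two Jacobians. For recurrent neural networks we show that every step size is admissible and obtain an accelerated rate.
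\end{abstract}

\section{Introduction}

In a Hilbert space, Douglas-Rachford splitting converges for every positive step size. Davydov, Jafarpour, Proskurnikov, and Bullo~\cite{DJPB22} carried this method and its relatives over to operators that are monotone with respect to a diagonally weighted $\ell_1$ or $\ell_\infty$ norm, and there a restriction appears. Let the Jacobians of $\OF$ and $\OG$ have diagonal entries at most $d_1$ and $d_2$. Their splitting theorem states that Douglas-Rachford splitting finds a zero of $\OF+\OG$, when one exists, for
\begin{equation}\label{eq:old}
0<\alpha\le\min\{1/d_1,1/d_2\}.
\end{equation}
It also states that Peaceman-Rachford splitting converges on this range with factor $(1-\alpha c)/(1+\alpha c)$ if $\OF$ is strongly monotone with parameter $c>0$. The journal version~\cite[Theorem~36]{DJPB24} has the same range, and we know of no later extension.

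\textit{Problem description and motivation:} An experiment in~\cite{DJPB22} converges quickly with a step size far outside~\eqref{eq:old}, and the authors ask for larger ranges and tighter Lipschitz estimates. In this paper we identify the exact ranges.

The Hilbert space version of the question is well understood. Ryu~\cite{Ryu} showed that the splittings which store one vector and evaluate each resolvent once form a three-parameter family. He also showed that only relaxed Douglas-Rachford splitting converges for all maximal monotone pairs. Unequal step sizes become admissible under strong monotonicity~\cite{DP}, under cocoercivity~\cite{BRT}, or when one operator is a subdifferential~\cite{NAG,San}. These results rest on an inner product.

For linear systems, Alefeld~\cite{Ale} used regular splittings to prove convergence of the Peaceman-Rachford method without commutativity. In arbitrary norms, the closest theory is that of time-stepping schemes. There, contractivity is proved by writing a step as a convex combination~\cite{SO}, and sharp step size conditions are known for contractivity~\cite{Spi,Kra} and for uniform boundedness~\cite{HS}. Our sufficiency proof borrows the convex combination idea. Necessity requires a different argument, because an iteration can expand some distances and still converge from every initial point.

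\textit{Contributions:} First, we find the exact region of global convergence of the three-parameter family, together with the exact worst-case contraction factor on it (Theorem~\ref{thm:global}). In this region the step size in the resolvent of $\OF$ is limited only by $d_2$, and the one in the resolvent of $\OG$ only by $d_1$. Strong monotonicity is needed at just four parameter values. In particular, Peaceman-Rachford splitting does not need it unless $\alpha d_1=\alpha d_2=1$.

Second, to prove exactness we construct smooth strongly monotone pairs with periodic orbits, in both norms (Proposition~\ref{prop:cycle}). It follows that, for general nonlinear operators and equal step sizes, no constant relaxation extends~\eqref{eq:old}.

Third, we find the exact region for strongly monotone affine pairs, which is also the exact region of local convergence for continuously differentiable ones (Theorem~\ref{thm:local}). For the classical methods it exceeds~\eqref{eq:old} by a factor that is unbounded as $d_1/d_2$ varies; see Table~\ref{tab}.

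Fourth, for the recurrent neural networks of~\cite{DJPB22}, we prove convergence for all step sizes and reduce the dependence of the asymptotic rate on the condition number to a square root (Proposition~\ref{prop:rnn}).

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Method & Global, nonlinear operators & Affine operators, or local\\ \hline
Peaceman-Rachford & $\alpha\le 1/\max\{d_1,d_2\}$ & $\alpha\le1/\sqrt{d_1d_2}$\\
Douglas-Rachford & $\alpha\le 1/\max\{d_1,d_2\}$ & $\alpha^4d_1^2d_2^2\le1+\alpha(d_1+d_2)$\\
Algorithm~\ref{alg} & $\alpha\le1/d_2,\ \beta\le1/d_1,\ h\le\hg$ & $h\le\hl$\\ \hline
\end{tabular}
\caption{Necessary and sufficient conditions for convergence on all strongly monotone pairs with diagonal bounds $d_1,d_2$, in all dimensions. The thresholds $\hg$ and $\hl$ are defined in~\eqref{eq:hg} and~\eqref{eq:hl}. Sufficiency of the first two global conditions is due to~\cite{DJPB22}.}
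\label{tab}
\end{table}

\section{Preliminaries}

\subsection{Notations}
We write $\Id$ for the identity map, $D\OF$ for the Jacobian of $\OF$, $\Lip(\OF)$ for its smallest Lipschitz constant, and $\zero(\OF)$ for its set of zeros. The resolvent and reflected resolvent are $\OJ_{\alpha\OF}=(\Id+\alpha\OF)^{-1}$ and $\OR_{\alpha\OF}=2\OJ_{\alpha\OF}-\Id$. The positive part $w^+$ is taken entrywise, and $\mathbf 1$ is the vector of ones.

\subsection{Logarithmic norms and monotone operators}
Unless stated otherwise, $\|x\|$ is $\max_i|x_i|/\eta_i$ or $\sum_i\eta_i|x_i|$ for a positive vector $\eta$. The logarithmic norm of a matrix for the first norm is
\[
\mu(A)=\max_i\Big(A_{ii}+\sum_{j\ne i}|A_{ij}|\eta_j/\eta_i\Big).
\]
For the second, the same formula is applied to $A^\top$. Both norms extend to $\mathbb C^n$ without changing the induced norm of a real matrix.

\begin{definition}[Monotone operators with bounded diagonal]
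For $0\le c\le d$ and $d>0$, the class $\M(c,d)$ consists of the locally Lipschitz maps $\OF:\real^n\to\real^n$ with
\[
-\mu(-D\OF(x))\ge c\quad\text{and}\quad\max_i(D\OF(x))_{ii}\le d\qquad\text{for almost every }x.
\]
\end{definition}

In the terms of~\cite{DJPB22}, $\OF$ is monotone with parameter $c$, strongly so if $c>0$, and $\operatorname{diagL}(\OF)\le d$.

\begin{lemma}[Forward step estimate~\cite{DJPB22}]\label{lem:forward}
If $\OF\in\M(c,d)$, then $\Lip(\Id-\OF/d)\le1-c/d$. Conversely, if $\Lip(\OP)\le\gamma\le1$ and $D\OP$ has zero diagonal, then $d(\Id-\OP)\in\M((1-\gamma)d,d)$.
\end{lemma}
\begin{proof}
If all $A_{ii}\le d$, the row and column sum formulas give $\|I-A/d\|=1+\mu(-A)/d$. Apply this to the Jacobians.
\end{proof}

If $\OF=d(\Id-\OP)$ with $\OP$ nonexpansive, then $\OJ_{\alpha\OF}(z)$ is the fixed point of the contraction $x\mapsto(z+\alpha d\,\OP(x))/(1+\alpha d)$. Hence $\OJ_{\alpha\OF}$ is everywhere defined and nonexpansive for $\alpha\ge0$.

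The next lemma lets us build all counterexamples in $\ell_1$, without regard to diagonals.

\begin{lemma}[Realization in both norms]\label{lem:real}
Let $d_1,d_2>0$ and $p\in\{1,\infty\}$, and let $\OP_1,\OP_2:\real^m\to\real^m$ be $\gamma$-Lipschitz in the $\ell_1$ norm, with $\gamma\le1$. There are an injective linear map $\iota:\real^m\to\real^n$ and operators $\OF_i\in\M((1-\gamma)d_i,d_i)$, with respect to the $\ell_p$ norm, such that
\[
\OF_i\circ\iota=\iota\circ d_i(\Id-\OP_i),\qquad i=1,2.
\]
The $\OF_i$ can be taken linear if the $\OP_i$ are linear. If $\gamma<1$ and the identity is required only on a finite set, the $\OF_i$ can be taken $C^\infty$, with $(1+\gamma)/2$ in place of $\gamma$.
\end{lemma}
\begin{proof}
If $p=\infty$, embed $\ell_1^m$ isometrically in $\ell_\infty^{2^m}$ by $x\mapsto(\sigma^\top x)_{\sigma\in\{\pm1\}^m}$. Extend each coordinate of the transported map $\OP_i$ to the whole space with the same Lipschitz bound. This is possible by McShane's theorem, or by the Hahn-Banach theorem in the linear case.

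For smoothness, convolve with a smooth probability density supported in a ball of radius $\epsilon$. This keeps the Lipschitz bound and moves values by at most $\epsilon$. Restoring the values on the finite set with fixed smooth bump functions adds $\bigO(\epsilon)$ to the Lipschitz constant.

Finally, replace each resulting map $\OP$ by $(w,w')\mapsto(\OP(w'),\OP(w))$ and embed by $w\mapsto(w,w)$. The Lipschitz constant is unchanged and the Jacobian now has zero diagonal, so Lemma~\ref{lem:forward} applies.
\end{proof}

\section{A Three-Parameter Splitting Method}

From now on $d_1,d_2>0$ are fixed, and $\OF\in\M(c_1,d_1)$ and $\OG\in\M(c_2,d_2)$ with respect to the same norm.

\begin{algo}[Three-parameter splitting]\label{alg}
For $\alpha,\beta\ge0$ and $h>0$, the iteration $z_{k+1}=\OT(z_k)$ is
\begin{equation}\label{eq:alg}
x_k=\OJ_{\beta\OG}(z_k),\qquad y_k=\OJ_{\alpha\OF}\big(x_k-\alpha\OG(x_k)\big),\qquad z_{k+1}=z_k-h\big(\OF(y_k)+\OG(x_k)\big).
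\end{equation}
\end{algo}

Note that $y_k-x_k=-\alpha(\OF(y_k)+\OG(x_k))$. For $\alpha,\beta>0$ this is therefore the family in~\cite{DP,Ryu}. Taking $\alpha=\beta$ gives Douglas-Rachford splitting if $h=\alpha$ and Peaceman-Rachford splitting if $h=2\alpha$. Taking $\alpha=0$, $h=\beta$ gives forward-backward splitting, and $\alpha=\beta=0$ gives the forward step method.

The fixed points of $\OT$ are the points $x^*+\beta\OG(x^*)$ with $x^*\in\zero(\OF+\OG)$. The sequence $z_k$ converges if and only if $x_k$ does, and then $x_k$ and $y_k$ tend to a common zero of $\OF+\OG$.

Set $\OP_1=\Id-\OF/d_1$ and $\OP_2=\Id-\OG/d_2$, so that $\Lip(\OP_i)\le\gamma_i:=1-c_i/d_i$. Define
\begin{equation}\label{eq:hg}
\hg=\frac{(1+\alpha d_1)(1+\beta d_2)}{d_1+d_2}=\alpha+\beta+\frac{(1-\alpha d_2)(1-\beta d_1)}{d_1+d_2}
\end{equation}
and
\[
\pi_i=\frac{d_i}{d_1+d_2},\quad s=\frac{1-\alpha d_2}{1+\alpha d_1},\quad t=\frac{1-\beta d_1}{1+\beta d_2},\quad r=1-\frac h\hg,\quad
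(\kappa_{ij})=\begin{pmatrix}s&st\\1&t\end{pmatrix}.
\]
Then $s,t\le1$, $r<1$, and
\begin{equation}\label{eq:means}
\pi_1s+\pi_2=\frac1{1+\alpha d_1},\qquad b:=\pi_1+\pi_2t=\frac1{1+\beta d_2}.
\end{equation}
As in~\cite{LRP}, we view the method as a linear system in feedback with static maps.

\begin{lemma}[Feedback form]\label{lem:feedback}
With $u_k=\OP_1(y_k)$ and $v_k=\OP_2(x_k)$, the iteration~\eqref{eq:alg} is equivalent to
\begin{subequations}\label{eq:fb}
\begin{align}
x_k&=bz_k+\pi_2(1-t)v_k,\label{eq:fbx}\\
y_k&=sbz_k+\pi_1(1-s)u_k+\pi_2(1-st)v_k,\label{eq:fby}\\
z_{k+1}&=rz_k+\frac{1-r}b(\pi_1u_k+\pi_2tv_k).\label{eq:fbz}
\end{align}
\end{subequations}
The coefficients on each right-hand side sum to one.
\end{lemma}
\begin{proof}
The equation $x_k+\beta d_2(x_k-v_k)=z_k$ is~\eqref{eq:fbx}. The second resolvent equation reads $y_k=sx_k+(1-s)(\pi_1u_k+\pi_2v_k)$, which gives~\eqref{eq:fby}. These equations and~\eqref{eq:means} yield
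\[
\OF(y_k)+\OG(x_k)=\frac{d_1+d_2}{1+\alpha d_1}(x_k-\pi_1u_k-\pi_2v_k)=\frac{bz_k-\pi_1u_k-\pi_2tv_k}{b\,\hg},
\]
so the last step of~\eqref{eq:alg} is~\eqref{eq:fbz}.
\end{proof}

We also write $(y^1,y^2)=(y,x)$ and $(u^1,u^2)=(u,v)$, so that $u^i=\OP_i(y^i)$. Since~\eqref{eq:fb} has scalar coefficients, the map $\iota$ of Lemma~\ref{lem:real} carries any solution of the feedback system with $\ell_1$-nonexpansive $\OP_1,\OP_2$ to an orbit of Algorithm~\ref{alg}.

\section{Global Convergence for Nonlinear Operators}

Consider the region
\begin{equation}\label{eq:region}
\alpha\le1/d_2,\qquad\beta\le1/d_1,\qquad h\le\hg,
\end{equation}
which is equivalent to $r,s,t\ge0$. Its \emph{corners} are the four points with $\alpha\in\{0,1/d_2\}$, $\beta\in\{0,1/d_1\}$, and $h=\hg$, that is, with $r=0$ and $s,t\in\{0,1\}$.

\begin{theorem}[Exact region of global convergence]\label{thm:global}\leavevmode
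\begin{enumerate}
\item\label{g1} If~\eqref{eq:region} holds, then
\begin{equation}\label{eq:factor}
\Lip(\OT)\le1-\frac{h(c_1+c_2)}{(1+\alpha c_1)(1+\beta c_2)},
\end{equation}
with equality for $\OF=c_1\Id$ and $\OG=c_2\Id$. Hence, if $c_1+c_2>0$, Algorithm~\ref{alg} converges linearly from every $z_0$.
\item\label{g2} If~\eqref{eq:region} holds, $(\alpha,\beta,h)$ is not a corner, and $\zero(\OF+\OG)\ne\emptyset$, then Algorithm~\ref{alg} converges from every $z_0$, even if $c_1=c_2=0$. At each corner, some linear pair in $\M(0,d_1)\times\M(0,d_2)$ has an orbit of period two.
\item\label{g3} If~\eqref{eq:region} fails, then for each of the $\ell_1$ and $\ell_\infty$ norms there are a dimension $n$, constants $c_1,c_2>0$, and $C^\infty$ operators $\OF\in\M(c_1,d_1)$ and $\OG\in\M(c_2,d_2)$ for which Algorithm~\ref{alg} has a nonconvergent orbit. If $h<2\hg$, this orbit can be taken periodic.
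\end{enumerate}
\end{theorem}

To prove~\ref{g3}, we show that any overshoot in a step response of~\eqref{eq:fb} can sustain an oscillation. By a \emph{kernel} we mean a real sequence on $\Z$ that decays exponentially in both directions.

\begin{proposition}[Periodic orbits from overshoot]\label{prop:cycle}
For $i,j\in\{1,2\}$, let $g_{ij}$ be a kernel supported on the nonnegative integers with sum $\pi_j$. Suppose that, for some $(i_0,j_0)$, the partial sums $\sum_{m\le k}g_{i_0j_0}(m)$ are all nonnegative and one of them exceeds $\pi_{j_0}$. Then there are contractions $\OP_1,\OP_2$ of a finite-dimensional $\ell_1$ space and nonconstant periodic sequences $(u^1_k)_{k\in\Z}$, $(u^2_k)_{k\in\Z}$ such that
\begin{equation}\label{eq:loop}
u^i_k=\OP_i(y^i_k),\qquad\text{where}\quad y^i_k=\sum_{j=1}^2\sum_{m\ge0}g_{ij}(m)\,u^j_{k-m}.
\end{equation}
\end{proposition}

The orbit will be a triangular wave of height $L$ that travels around a cycle and is stored as its $L$ level sets. One pass through the kernels preserves the wave up to a translation and an error of norm $\bigO(1)$. Each level set also produces an overshoot, and together these form a signal of norm proportional to $L$. A map with a small Lipschitz constant can read the time from this signal and cancel the error.

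\begin{proof}
Let $L$ be a large integer and $N=2L$. All norms in this proof are $\ell_1$ norms, and implied constants do not depend on $L$. Let $V=\real^{\Z/N\Z}$, and let $\delta\in V$ be the indicator of $0$. On $V$ and on kernels, define $(Sw)(m)=w(m+1)$ and $\Delta=\Id-S^{-1}$. A kernel $g$ acts on $V$ by $g*w=\sum_mg(m)S^{-m}w$, and we write $\bar g=g*\delta$.

\emph{Step 1: the orbit.} Let $\tau(m)=\operatorname{dist}(m,N\Z)$. For $1\le l\le L$, let $\chi_l\in V$ be the indicator of the arc $\{l,\dots,N-l\}$. Then
\[
\tau=\sum_l\chi_l,\qquad\|\tau\|=L^2,\qquad\|\Delta^2\tau\|=4.
\]
Define $\Sigma:V\to V^L$ entrywise by $\Sigma(w)_l=\min\{1,(w-l+1)^+\}$. It commutes with $S$, and $\Sigma(\tau)=(\chi_l)_l$. It is nonexpansive, because its $L$ scalar functions are nondecreasing and add up to the projection onto $[0,L]$.

We work in $X=V^{\{1,2\}\times\{1,\dots,L\}}\times V$. The blocks of $w\in X$ are written $w[j,l]$ and $w[0]$, and $S$ acts on each block. Let $i_1=3-i_0$. Set
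\[
u^i_0[i,l]=\chi_l,\qquad u^{i_0}_0[0]=\sqrt L\,\delta,
\]
let all other blocks of $u^1_0,u^2_0$ be zero, and put $u^i_k=S^ku^i_0$. The sequences $y^i$ defined in~\eqref{eq:loop} are then
\[
y^i_k=S^ky^i_0,\qquad y^i_0[j,l]=g_{ij}*\chi_l,\qquad y^i_0[0]=\sqrt L\,\bar g_{ii_0}.
\]
It remains to find contractions with $\OP_i(y^i_k)=u^i_k$.

\emph{Step 2: the overshoots.} Let $a(k)=\sum_{m\le k}g_{i_0j_0}(m)-\pi_{j_0}$ for $k\ge0$, and $a(k)=0$ for $k<0$. By hypothesis $a$ is a kernel, $a\ge-\pi_{j_0}$, and $e:=a^+\ne0$. Since $\Delta\chi_l=S^{-l}\delta-S^{l-1}\delta$,
\begin{equation}\label{eq:arc}
g_{i_0j_0}*\chi_l=\pi_{j_0}\chi_l+a*\Delta\chi_l=\pi_{j_0}\chi_l+S^{-l}\bar a-S^{l-1}\bar a.
\end{equation}
Let $a_l$ be the truncation of $a$ to $0\le k<m_l$, where $m_l=\min\{2l-1,N-2l+1\}$. Replace $a$ by $a_l$ in the last expression of~\eqref{eq:arc}. Its second term is then supported on the arc. Its third term is supported off the arc and is at most $\pi_{j_0}$. So the excess of the truncated expression over $\pi_{j_0}$ is exactly $S^{-l}\overline{a_l^+}$.

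Define $\OQ_l(w)=(w[j_0,l]-\pi_{j_0}\mathbf 1)^+$. The truncation changes~\eqref{eq:arc} by at most $2\|a-a_l\|$, and $\|e-a_l^+\|\le\|a-a_l\|$. Each value of $m_l$ occurs at most twice, so
\begin{equation}\label{eq:over}
\sum_{l=1}^L\big\|\OQ_l(y^{i_0}_0)-S^{-l}\bar e\big\|\le3\sum_{l=1}^L\sum_{k\ge m_l}|a(k)|=\bigO(1).
\end{equation}

\emph{Step 3: a wave and a clock.} Define $\OA_i,\OC_i:X\to V$ by
\begin{align*}
\OA_{i_0}(w)&=\sum_{j,l}w[j,l]-\sum_l\OQ_l(w)+\tfrac12\|e\|\mathbf 1,&\OC_{i_0}(w)&=\sum_lS^l\OQ_l(w),\\
\OA_{i_1}(w)&=\sum_{j,l}w[j,l],&\OC_{i_1}(w)&=w[0].
\end{align*}
These maps commute with $S$. The map $\xi\mapsto(\min\{\xi,\pi_{j_0}\},(\xi-\pi_{j_0})^+)$ is an isometry from $\real$ into $\ell_1^2$, and therefore
\begin{equation}\label{eq:joint}
\|\OA_i(w)-\OA_i(w')\|+\|\OC_i(w)-\OC_i(w')\|\le\|w-w'\|,\qquad i=1,2.
\end{equation}

\emph{Step 4: the wave is recovered up to a bounded error.} We have $\sum_lS^{-l}\delta=\frac12(\mathbf 1+\Delta\tau)$. Together with~\eqref{eq:over}, this gives $\|\OA_i(y^i_0)-f_i*\tau\|=\bigO(1)$, where
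\[
f_{i_0}=g_{i_01}+g_{i_02}-\tfrac12\Delta e,\qquad f_{i_1}=g_{i_11}+g_{i_12}.
\]
The kernels $f_i$ have sum one and do not depend on $L$. Choose a probability distribution $\nu_i$ on two consecutive integers with mean $-\sum_kkf_i(k)$. Then $\nu_i*f_i$ minus the unit impulse has zero sum and zero first moment. Taking partial sums twice shows that it equals $\Delta^2\psi_i$ for some kernel $\psi_i$. Hence $\|\nu_i*f_i*\tau-\tau\|\le4\|\psi_i\|$. With $\gamma=1-L^{-2}$, it follows that
\[
\varepsilon_i:=\tau-\gamma\,\nu_i*\OA_i(y^i_0)\qquad\text{satisfies}\qquad\|\varepsilon_i\|=\bigO(1).
\]

\emph{Step 5: the clock values are far apart.} Every nonzero kernel $g$ satisfies
\begin{equation}\label{eq:sep}
\liminf_{N\to\infty}\ \min_{0<|k|\le N/2}\|S^k\bar g-\bar g\|>0.
\end{equation}
Indeed, along a subsequence attaining the lower limit, we may assume that the minimizing $k$ is constant or that $|k|\to\infty$. In the first case the limit is $\|S^kg-g\|$, which is positive because a nonzero summable sequence is not periodic. In the second case the limit is $2\|g\|$.

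By~\eqref{eq:over}, $\|\OC_{i_0}(y^{i_0}_0)-L\bar e\|=\bigO(1)$. Also $\OC_{i_1}(y^{i_1}_0)=\sqrt L\,\bar g_{i_1i_0}$, and $g_{i_1i_0}\ne0$ since its sum is positive. Let $2R_i$ be the smallest distance between two of the points $\OC_i(y^i_k)=S^k\OC_i(y^i_0)$, $0\le k<N$. By~\eqref{eq:sep}, for large $L$,
\[
1/R_{i_0}=\bigO(L^{-1}),\qquad1/R_{i_1}=\bigO(L^{-1/2}).
\]

\emph{Step 6: closing the loop.} Define $\Psi_i=(\Psi_i',\Psi_i''):V\to V\times V$ by
\[
\Psi_i(w)=\sum_{k=0}^{N-1}\Big(1-\frac{\|w-\OC_i(y^i_k)\|}{R_i}\Big)^+\big(S^k\varepsilon_i,\ u^i_k[0]\big).
\]
The terms vanish outside disjoint open balls. Hence $\Psi_i(\OC_i(y^i_k))=(S^k\varepsilon_i,u^i_k[0])$, and
\[
\Lip(\Psi_i)\le\frac{\|\varepsilon_i\|+\|u^i_0[0]\|}{R_i}=\bigO(L^{-1/2})\qquad\text{for both }i=i_0\text{ and }i=i_1.
\]
Fix $L$ so large that $\Lip(\Psi_i)\le\gamma$. Define $\OP_i:X\to X$ by
\[
\big(\OP_i(w)[i,l]\big)_l=\Sigma\big(\gamma\,\nu_i*\OA_i(w)+\Psi_i'(\OC_i(w))\big),\qquad\OP_i(w)[0]=\Psi_i''(\OC_i(w)),
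\]
with all other blocks zero. By~\eqref{eq:joint}, $\Lip(\OP_i)\le\gamma<1$. At $w=y^i_k$ the argument of $\Sigma$ equals $S^k\tau$, so $\OP_i(y^i_k)=u^i_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Regarding~\ref{g1}, under~\eqref{eq:region} each line of~\eqref{eq:fb} is a convex combination. Take two points $z,z'$, subtract the corresponding equations, and use the triangle inequality and $\Lip(\OP_i)\le\gamma_i$. By~\eqref{eq:means}, $\pi_2(1-t)<1$ and $\pi_1(1-s)<1$. The resulting inequalities can thus be solved in turn for $\|x-x'\|$, $\|y-y'\|$, and $\|\OT(z)-\OT(z')\|$. All of them are equalities when $\OP_i=\gamma_i\Id$, that is, when $\OF=c_1\Id$ and $\OG=c_2\Id$. In that case
\[
x=\frac z{1+\beta c_2},\qquad y=\frac{1-\alpha c_2}{1+\alpha c_1}\,x,\qquad\OT(z)=z-h\,\frac{c_1+c_2}{1+\alpha c_1}\,x,
\]
which proves~\eqref{eq:factor}. The argument also shows that $x,y,u,v$ are nonexpansive functions of $z$.

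Regarding~\ref{g2}, the map $\OT$ is nonexpansive and has a fixed point. So the limits
\[
\varphi(m)=\lim_{k\to\infty}\|z_{k+m}-z_k\|
\]
exist and are bounded in $m\ge0$. Such limits are a standard tool for firmly nonexpansive maps~\cite{RS}. For each $w\in\{x,y,u,v\}$ we have $\limsup_k\|w_{k+m}-w_k\|\le\varphi(m)$. Since $u_k$ has positive weight in~\eqref{eq:fbz}, in fact $\|u_{k+m}-u_k\|\to\varphi(m)$. As $\OP_1$ is nonexpansive, also $\|y_{k+m}-y_k\|\to\varphi(m)$. If $t>0$, the same holds for $v$ and $x$.

Substituting~\eqref{eq:fbz}, we can write each of $z_{k+2}$, $y_{k+1}$, $x_{k+1}$ as a fixed convex combination of $z_k,u_k,v_k,u_{k+1},v_{k+1}$. Away from the corners, at least one of the following holds:
\begin{itemize}
\item $r>0$, and $z_{k+2}$ puts positive weight on both $u_k$ and $u_{k+1}$;
\item $0<s<1$, and $y_{k+1}$ puts positive weight on both $u_k$ and $u_{k+1}$;
\item $0<t<1$, and $x_{k+1}$ puts positive weight on both $v_k$ and $v_{k+1}$.
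\end{itemize}
Let $w$ be $u$ or $v$ accordingly, and let $\epsilon>0$ be the smaller of the two weights. Subtract the combinations at times $k+m$ and $k$, and regroup a part of weight $\epsilon$ using
\[
(w_{k+m}-w_k)+(w_{k+m+1}-w_{k+1})=(w_{k+m+1}-w_k)+(w_{k+m}-w_{k+1}).
\]
Taking norms and letting $k\to\infty$ gives
\[
\varphi(m)\le\epsilon\varphi(m+1)+\epsilon\varphi(m-1)+(1-2\epsilon)\varphi(m),\qquad m\ge1.
\]
Thus $\varphi$ is convex and bounded, hence nonincreasing, and $\varphi(1)\le\varphi(0)=0$. Any cluster point $z^*$ of the bounded sequence $z_k$ is therefore fixed by $\OT$. Since $\|z_k-z^*\|$ is nonincreasing, $z_k\to z^*$.

At the corner $s=t=0$, take the nonexpansive maps $\OP_1(w)=(w_1-w_2,0)$ and $\OP_2(w)=(0,w_1+w_2)$ on $\ell_1^2$. For $z_k=(1,0)$, the feedback system is solved by $v_k=(0,1)$, $u_k=(-1,0)$, and $z_{k+1}=-z_k$. At the other three corners, $\OP_1=(1-2s)\Id$ and $\OP_2=(1-2t)\Id$ give $z_{k+1}=-z_k$. Lemma~\ref{lem:real} completes the proof of~\ref{g2}.

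Regarding~\ref{g3}, if $h\ge2\hg$, then $\OF=d_1\Id$ and $\OG=d_2\Id$ give $\OT=r\,\Id$ with $r\le-1$. Otherwise $|r|<1$. For periodic inputs $u,v$, equation~\eqref{eq:fbz} then has the periodic solution
\[
z_k=\frac{1-r}b\sum_{m\ge1}r^{m-1}(\pi_1u_{k-m}+\pi_2tv_{k-m}).
\]
Inserting it in~\eqref{eq:fbx} and~\eqref{eq:fby} expresses $y^i$ as in~\eqref{eq:loop}, with kernels whose partial sums are
\[
\sum_{m=0}^kg_{ij}(m)=\pi_j(1-\kappa_{ij}r^k),\qquad k\ge0,
\]
where $0^0=1$. The hypothesis of Proposition~\ref{prop:cycle} holds with $(i_0,j_0)=(2,1)$ if $r<0$, with $(1,1)$ if $r\ge0>s$, and with $(2,2)$ if $r\ge0>t$. We obtain contractions $\OP_1,\OP_2$ and a periodic solution of the feedback system. Its sequence $z_k$ is nonconstant, because $z_k$ determines $u_k$. Apply Lemma~\ref{lem:real} with the finite set of all points $x_k,y_k$.
\end{proof}

\begin{remark}[Comparison with the earlier guarantees]
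By~\eqref{eq:hg}, the region~\eqref{eq:region} contains Peaceman-Rachford and Douglas-Rachford splitting on the range~\eqref{eq:old}, and forward-backward splitting with $\beta\le1/d_1$. At $h=\hg$ the factor~\eqref{eq:factor} is nonincreasing in $\alpha$ and $\beta$. Its minimum over the region is therefore attained at $\alpha=1/d_2$, $\beta=1/d_1$, $h=\alpha+\beta$. For $c_2=0$, this minimum and the best Peaceman-Rachford factor in~\cite{DJPB22} are, respectively,
\[
\frac{1-c_1/d_1}{1+c_1/d_2}\qquad\text{and}\qquad\frac{1-c_1/\max\{d_1,d_2\}}{1+c_1/\max\{d_1,d_2\}}.
\]
When one of $d_1,d_2$ tends to infinity, the second tends to one and the first does not.
\end{remark}

\section{Affine Operators and Local Convergence}

The operators built in Proposition~\ref{prop:cycle} are nonlinear, and for a whole region of parameters they have to be. Define
\begin{equation}\label{eq:hl}
\hl=\frac{2(1+\alpha d_1)(1+\beta d_2)-(1+\alpha^2d_1d_2)(1+\beta^2d_1d_2)}{d_1+d_2}.
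\end{equation}
For $\alpha=\beta$ and $h=\lambda\alpha$, the condition $h\le\hl$ becomes
\[
\alpha^4d_1^2d_2^2\le1+(2-\lambda)\alpha(d_1+d_2).
\]
The cases $\lambda=2$ and $\lambda=1$ appear in Table~\ref{tab}.

\begin{theorem}[Exact region of affine and local convergence]\label{thm:local}\leavevmode
\begin{enumerate}
\item\label{l1} Let $h\le\hl$ and $c_1+c_2>0$. If $\OF,\OG$ are affine, Algorithm~\ref{alg} converges linearly from every $z_0$. If they are continuously differentiable, it converges linearly from every $z_0$ in a neighborhood of the unique fixed point of $\OT$.
\item\label{l2} If $h<\hl$, the operators $\OF,\OG$ are affine, and $\zero(\OF+\OG)\ne\emptyset$, then Algorithm~\ref{alg} converges linearly from every $z_0$, even if $c_1=c_2=0$.
\item\label{l3} If $h>\hl$, then for each of the $\ell_1$ and $\ell_\infty$ norms there are a dimension $n$, constants $c_1,c_2>0$, and linear $\OF\in\M(c_1,d_1)$, $\OG\in\M(c_2,d_2)$ for which the spectral radius of $\OT$ exceeds one.
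\end{enumerate}
\end{theorem}

\begin{proof}
Let $M=(1+\alpha d_1)(1+\beta d_2)$. The matrix $(\kappa_{ij})$ is the product of the column $(s,1)^\top$ and the row $(1,t)$. Hence $\sum_{i,j}\pi_i\pi_j\kappa_{ij}=1/M$ by~\eqref{eq:means}, and
\[
\sum_{i,j}\pi_i\pi_j\kappa_{ij}^2=(\pi_1s^2+\pi_2)(\pi_1+\pi_2t^2)=\frac{(1+\alpha^2d_1d_2)(1+\beta^2d_1d_2)}{M^2}.
\]
It follows that
\begin{equation}\label{eq:Theta}
\Theta:=\sum_{i,j}\pi_i\pi_j\kappa_{ij}(1+r-\kappa_{ij})=\frac{(d_1+d_2)(\hl-h)}{M^2}.
\end{equation}
In particular, $\Theta\ge0$ implies $r>-1$. For complex $\omega\ne r$, put $E=(\omega-1)/(\omega-r)$. Expanding gives
\begin{equation}\label{eq:E}
2\operatorname{Re}E-(1+r)|E|^2=\frac{(1-r)(|\omega|^2-1)}{|\omega-r|^2}.
\end{equation}
Consequently,
\begin{equation}\label{eq:K}
K:=\sum_{i,j}\pi_i\pi_j|1-\kappa_{ij}E|^2\le1-\Theta|E|^2\qquad\text{if }|\omega|\ge1.
\end{equation}
For linear $\OP_1,\OP_2$, Lemma~\ref{lem:feedback} shows that $\OT z=\omega z$ if and only if there are complex vectors $u^i=\OP_iy^i$ with
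\begin{equation}\label{eq:eig}
bz=(1-E)(\pi_1u^1+\pi_2tu^2),\qquad y^i=\sum_jH_{ij}u^j,\quad\text{where }H_{ij}=\pi_j(1-\kappa_{ij}E).
\end{equation}

Suppose first that $\OF,\OG$ are linear, $\Theta\ge0$, and $\OT z=\omega z$ with $z\ne0$ and $|\omega|\ge1$. Then $\omega\ne r$ and $(u^1,u^2)\ne0$. The triangle and Cauchy-Schwarz inequalities give
\[
\|y^i\|^2\le\Big(\sum_j\pi_j|1-\kappa_{ij}E|^2\Big)\Big(\sum_j\pi_j\|u^j\|^2\Big),
\]
and therefore
\begin{equation}\label{eq:gain}
0<\sum_i\pi_i\|y^i\|^2\le K\sum_j\pi_j\|u^j\|^2\le K\sum_j\pi_j\gamma_j^2\|y^j\|^2.
\end{equation}

Regarding~\ref{l1}, let $\gamma_i<1$ and let $j$ be the other index. Since $K\le1$, inequality~\eqref{eq:gain} forces $y^i=u^i=0$. Then $0<\|u^j\|\le\|y^j\|=|H_{jj}|\,\|u^j\|$, so the $(j,j)$ term of $K$ is at least one. The other three terms must vanish, which means $E=1$, $st=1$, and $\kappa_{ii}=1$. But then $s=t=1$, and the $(j,j)$ term vanishes too. This contradiction shows that $\OT$ has spectral radius less than one.

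For a general pair with $c_1+c_2>0$, the zeros of $\OF+\OG$ are the fixed points of the contraction $\pi_1\OP_1+\pi_2\OP_2$, so there is exactly one zero $x^*$. If $\OF,\OG$ are continuously differentiable, so is $\OT$. Its derivative at the fixed point is the iteration matrix of the linear pair $D\OF(x^*)\in\M(c_1,d_1)$, $D\OG(x^*)\in\M(c_2,d_2)$. This matrix has spectral radius less than one, which gives local linear convergence. When $\OF,\OG$ are affine, so is $\OT$, and the convergence is global.

Regarding~\ref{l2}, the map $\OT$ is affine and has a fixed point, so we may pass to the linear parts. Since $\Theta>0$, inequalities~\eqref{eq:K} and~\eqref{eq:gain} force $E=0$. Thus the only possible eigenvalue with $|\omega|\ge1$ is $\omega=1$, and it remains to show that it is semisimple.

Suppose $\OT z=z\ne0$ and $\OT z'=z'+z$ for real vectors $z,z'$. Then $z=(\Id+\beta\OG)x$ with $(\OF+\OG)x=0$, and we may scale so that $\|x\|=1$. The step from $z'$ satisfies $\OF y'+\OG x'=-z/h$ and $y'=x'+\alpha z/h$. Hence
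\begin{equation}\label{eq:jordan}
-h(\OF+\OG)x'=(\Id+\alpha\OF)(\Id+\beta\OG)x.
\end{equation}
The matrix $W=\pi_1\OP_1+\pi_2\OP_2=\Id-(\OF+\OG)/(d_1+d_2)$ is nonexpansive and fixes $x$. Take a linear functional $\ell_0$ of norm one with $\ell_0x=1$, and let $\ell$ be a cluster point of the averages $\frac1k\sum_{m<k}\ell_0W^m$. Then $\ell$ has norm at most one, $\ell x=1$, and $\ell W=\ell$.

The equalities $\ell Wx=\ell W^2x=1$ express $1$ as averages, with positive weights, of the numbers $\ell\OP_ix\le1$ and $\ell\OP_i\OP_jx\le1$. So all these numbers equal $1$, and $\ell\OF x=\ell\OG x=\ell\OF\OG x=0$. Applying $\ell$ to~\eqref{eq:jordan} gives $0=1$, a contradiction.

Regarding~\ref{l3}, now $\Theta<0$. For $|\omega|=1$ and $\omega\to1$, identity~\eqref{eq:E} gives
\[
|H_{ij}|=\pi_j\Big(1-\tfrac12\kappa_{ij}(1+r-\kappa_{ij})|E|^2\Big)+\bigO(|E|^4).
\]
At $E=0$, the matrix $(|H_{ij}|)$ has the simple eigenvalue $1$, with left eigenvector $(\pi_1,\pi_2)$ and right eigenvector $\mathbf 1$. Its Perron root is therefore $\varrho=1-\frac12\Theta|E|^2+\bigO(|E|^4)$. By continuity we can fix $\omega\ne r$ with $|\omega|>1$, $\varrho>1$, and all $H_{ij}\ne0$.

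Let $(m_1,m_2)$ be a positive right Perron vector and $\zeta_{ij}=|H_{ij}|/H_{ij}$. On $\mathbb C^2$ with basis $e_1,e_2$, set
\[
\OP_i(w)=\varrho^{-1}(\zeta_{i1}w_1+\zeta_{i2}w_2)e_i,\qquad u^j=m_je_j.
\]
The vectors $y^i$ in~\eqref{eq:eig} satisfy $\OP_iy^i=u^i$, and $z\ne0$. So the complex $2\times2$ iteration matrix has the eigenvalue $\omega$. This matrix depends continuously on the $\zeta_{ij}$. It thus keeps an eigenvalue outside the closed unit disk when the $\zeta_{ij}$ are replaced by sufficiently close powers $\zeta^{k_{ij}}$ of a primitive $N$th root of unity $\zeta$.

Now replace $\zeta^{k_{ij}}$ by $S^{k_{ij}}$, where $S$ is the cyclic shift of $\real^N$. This gives real block matrices $\OP_1,\OP_2$ of $\ell_1$ norm $1/\varrho<1$. If $Sw=\zeta w$ with $w\ne0$, they act on $\mathbb C^2\otimes w$ as the $2\times2$ matrices do, so the unstable eigenvalue persists. Lemma~\ref{lem:real} completes the proof.
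\end{proof}

\section{Application to Recurrent Neural Networks}

Consider the network $\dot x=-x+\Phi(Ax+\xi)$ with constant input $\xi$. Here $\Phi$ applies entrywise the proximal operator of a proper lower semicontinuous convex function $f$ on $\real$. Following~\cite{WK,DJPB22}, its equilibria are the zeros of $\OF+\OG$, where $\OF(x)=(I-A)x-\xi$ and $\OG$ applies $\partial f$ entrywise. Assume $\mu(A)<1$, and set $c=1-\mu(A)$ and $d=1-\min_iA_{ii}$, so that $\OF\in\M(c,d)$.

The map $\OR_{\alpha\OG}$ acts entrywise by a $1$-Lipschitz function, so it is nonexpansive in every diagonally weighted $\ell_p$ norm; compare~\cite[Proposition~41]{DJPB24}. With the estimates of~\cite{DJPB22,DJPB24}, this gives convergence for $\alpha\le1/d$, with best factor $(\kappa-1)/(\kappa+1)$, where $\kappa=d/c$. The remaining restriction can be removed by passing to a diagonally weighted inner product, a device used for equilibrium networks in~\cite{RWM}.

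\begin{proposition}[Peaceman-Rachford splitting for networks]\label{prop:rnn}
For every $\alpha>0$, the iteration $z_{k+1}=\OR_{\alpha\OG}\OR_{\alpha\OF}(z_k)$ converges to a point $z^*$ such that $\OJ_{\alpha\OF}(z^*)$ is the equilibrium, and
\[
\limsup_{k\to\infty}\|z_k-z^*\|^{1/k}\le\max\Big\{\frac{1-\alpha c}{1+\alpha c},\ \frac{\alpha(2d-c)-1}{\alpha(2d-c)+1}\Big\}.
\]
At $\alpha=1/\sqrt{c(2d-c)}$, this bound equals $(\sqrt{2\kappa-1}-1)/(\sqrt{2\kappa-1}+1)$.
\end{proposition}
\begin{proof}
Write $I-A=d(I-P)$. By Lemma~\ref{lem:forward}, the entrywise absolute value $|P|$ has spectral radius at most $1-c/d$. Fix $c'\in{]0,c[}$ and let $\theta=1-c'/d$. The vectors $p=(\theta I-|P|)^{-1}\mathbf 1$ and $q=(\theta I-|P|^\top)^{-1}\mathbf 1$ are positive and satisfy $|P|p\le\theta p$ and $|P|^\top q\le\theta q$. As in the Schur test, the Cauchy-Schwarz inequality gives
\[
\sum_i\frac{q_i}{p_i}(Px)_i^2\le\theta\sum_{i,j}q_i|P_{ij}|\frac{x_j^2}{p_j}\le\theta^2\sum_j\frac{q_j}{p_j}x_j^2.
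\]
Thus $P$ has norm at most $\theta$ in the Euclidean norm with weights $q_i/p_i$.

By von Neumann's inequality, the Lipschitz constant of $\OR_{\alpha\OF}$ in this norm is at most the maximum of $|(1-\alpha w)/(1+\alpha w)|$ over the disk $|w-d|\le d-c'$. The image of this disk is a disk symmetric about the real axis. So the maximum is attained at $w=c'$ or $w=2d-c'$, and it is less than one. Since $\OR_{\alpha\OG}$ is nonexpansive in the same norm, the iteration is a contraction, and its fixed point encodes the zero of $\OF+\OG$. The asymptotic rate does not depend on the norm, so we may let $c'\to c$.
\end{proof}

The experiment in~\cite{DJPB22} has $c=0.01$ and $1/d\approx0.9015$. The factor certified there is about $0.9978$, and the range $\alpha\le1/d$ gives about $0.9821$. Proposition~\ref{prop:rnn} gives an asymptotic factor of about $0.874$ at $\alpha\approx6.7$.

\section{Conclusion}

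For operators that are monotone in an $\ell_1$ or $\ell_\infty$ norm, Algorithm~\ref{alg} converges globally on all strongly monotone pairs exactly when its feedback form consists of convex combinations. For affine pairs, and locally for continuously differentiable ones, the exact condition is the weaker inequality $h\le\hl$.

Both regions are exact for guarantees that hold in all dimensions and for all positive monotonicity parameters. Our counterexamples may have large dimension and small $c_1,c_2$. We leave open (i) the exact regions in a prescribed dimension, (ii) the exact regions for prescribed $c_1,c_2>0$, and (iii) the boundary case $h=\hl$ for affine pairs that are not strongly monotone.

\end{document}
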